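\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Zero rings of one linearized X-ray hologram determine any $L_2$ phase shift of finite area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} In the linearized model of X-ray phase contrast, Palamodov recovered an object contained in a disc from the Fourier transform of one hologram on circles where the transfer functions vanish. We find how far the condition on the support can be weakened. If a square integrable phase shift vanishes outside a set of finite area, then the data on the full family of zero rings control its $L_2$ norm. The set may be unbounded and unknown, the constant depends only on the product of the area and the Fresnel number, and the attenuation is an arbitrary function in $L_1\cap L_2$. The proof rests on a new Fourier restriction estimate for an infinite union of circles, obtained by a sum-product argument. Two examples mark the limits. There are invisible objects whose area grows arbitrarily slowly with the radius. No family of rings with separated radii, such as that given by a sine-type function, admits a bound in terms of the area.

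\textbf{AMS} subject classification 78A46 42B10 11B30

\section{Introduction}

In the contrast transfer function (CTF) model, the Fourier transform of a hologram is a linear combination of the transforms of the phase shift and of the attenuation. Each of the two coefficients vanishes on a sequence of concentric circles, and there the other unknown is seen alone. Palamodov \cite{P} took a separated subsequence of the radii, formed by the zeros of a sine-type function, and reconstructed objects contained in a disc by interpolation along lines. Uniqueness for compactly supported objects was proved in \cite{Mar}. Maretzke and Hohage \cite{MH} reduced stability to an uncertainty principle. Together with \cite{AB}, \cite{Be}, \cite{J}, their reduction covers sets of finite area, but it uses the whole hologram and restricts the supports of both unknowns. Sampling on circles for bounded supports is studied in \cite{RUZ}.

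In this paper the rings alone are shown to determine, with Lipschitz stability, any square integrable phase shift which vanishes outside a set of finite area (Theorem \ref{T}). It follows that the whole linearized hologram determines both unknowns in $L_2$ if just one of them has finite area (Theorem \ref{U}). The Fourier transforms need not be analytic here, and interpolation is replaced by an $L_p$ estimate for the sum over all rings (Lemma \ref{R}). The closest earlier estimates are those of Kolountzakis and Wolff \cite{KW} and Kovrizhkin \cite{Ko} for spheres of radii $\sqrt n$ in dimension $d\geq3$. The use of Poisson summation in the squared radius is taken from these works. The range $1\leq p<2d/(d+2)$ of \cite{Ko} is empty for $d=2$. We obtain an estimate in the plane for some $p>1$, although for the radii $\sqrt n$ it is false at $p=1$. The last two sections show that finite area cannot be replaced by any growth condition, and that separated radii are not enough for a bound in terms of the area.

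\section{The model}

We write $\e(s)=\exp(2\pi is)$ and $\hat g(\eta)=\int\e(-x\cdot\eta)g(x)\dd x$ for a function $g$ on $\mathbb{R}^2$. The norm in $L_p$ is $\|g\|_p$, and $\|g\|=\|g\|_2$. The area of a set $S$ is $|S|$, and $S(g)=\{x:g(x)\neq0\}$. Let $U^t$ be the unitary operator with Fourier multiplier $\e(-t|\eta|^2)$. For $t\neq0$ it is the convolution with
\begin{equation}
\frac{1}{2it}\,\e\left(\frac{|x|^2}{4t}\right). \label{ker}
\end{equation}
The propagator at Fresnel number $\ff>0$ is $\mathcal{D}=U^{1/(2\ff)}$. An object is a function $\psi=\mu+i\varphi\in L_2$, where the attenuation $\mu$ and the phase shift $\varphi$ are real. The linearized intensity equals $1+2\Psi$, where $\Psi=T\psi=\operatorname{Re}\mathcal{D}\psi$. As in \cite{P},
\begin{equation}
\hat\Psi=\cos\left(\frac{\pi|\eta|^2}{\ff}\right)\hat\mu+\sin\left(\frac{\pi|\eta|^2}{\ff}\right)\hat\varphi. \label{ctf}
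\end{equation}
Unless stated otherwise, $C$ denotes an absolute constant which may change from line to line.

\section{Stability of the phase shift}

\textbf{Definition.} Let $a=1/2$ or $a=1$. The \textit{ring energy} of a function $g$ with continuous Fourier transform is
\begin{equation*}
Q_a(g)=\frac{\ff}{2}\sum_{l=0}^{\infty}\int_{|\theta|=1}\left|\hat g\left(\sqrt{\ff(l+a)}\,\theta\right)\right|^2\dd\theta .
\end{equation*}
This is a Riemann sum for $\|\hat g\|^2$ in the variable $|\eta|^2$. If $\psi\in L_1\cap L_2$, then (\ref{ctf}) gives $\hat\Psi=(-1)^l\hat\varphi$ on the ring $|\eta|^2=\ff(l+1/2)$. Hence $Q_{1/2}(\Psi)=Q_{1/2}(\varphi)$, and similarly $Q_1(\Psi)=Q_1(\mu)$.

\begin{theorem}
\label{T}Let $\ff>0$, $V\geq1$ and $a\in\{1/2,1\}$. For any $g\in L_2(\mathbb{R}^2)$ such that $\ff\,|S(g)|\leq V$,
\begin{equation}
\exp\left(-\exp(CV^3)\right)\|g\|^2\leq Q_a(g)\leq CV\|g\|^2. \label{main}
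\end{equation}
In particular, if $\psi_1,\psi_2\in L_1\cap L_2$ and $\ff\,(|S(\varphi_1)|+|S(\varphi_2)|)\leq V$, then
\begin{equation*}
\|\varphi_1-\varphi_2\|^2\leq\exp\left(\exp(CV^3)\right)Q_{1/2}(\Psi_1-\Psi_2).
\end{equation*}
\end{theorem}

\textbf{Remark.} Suppose that a set $S\supset S(\varphi)$ with $\ff|S|\leq V$ is known. Let $\mathcal{R}$ send $g\in L_2(S)$ to the restriction of $\hat g$ to the rings, normed by $\|\mathcal{R}g\|^2=Q_{1/2}(g)$. By (\ref{main}), with $\lambda=(CV)^{-1}$, the series
\begin{equation*}
\varphi=\lambda\sum_{j=0}^\infty(I-\lambda\mathcal{R}^*\mathcal{R})^j\,\mathcal{R}^*(\mathcal{R}\varphi)
\end{equation*}
converges geometrically. It expresses $\varphi$ through the data $\mathcal{R}\varphi=(-1)^l\hat\Psi$.

The substitution $g\mapsto\ff^{-1/2}g(\ff^{-1/2}x)$ keeps the norm, multiplies the area by $\ff$ and reduces the Fresnel number to 1. We assume $\ff=1$ up to the end of Section \ref{S6}.

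\begin{lemma}
\label{R}There exist $1<p<2$ and $\varepsilon_0>0$ with the following property. For $a\in\{1/2,1\}$ and $N=1,2,4,\dots$ there is a continuous function $k_N$ such that $|k_N|\leq C\log2N$ and
\begin{equation}
\left|Q_a(g)-\|g\|^2-\langle k_N*g,g\rangle\right|\leq CN^{-\varepsilon_0}\|g\|_p^2 \label{RN}
\end{equation}
for all $g\in L_1\cap L_2$. Moreover,
\begin{equation}
\left|Q_a(g)-\|g\|^2\right|\leq C\|g\|_p^2. \label{R1}
\end{equation}
\end{lemma}

This lemma is proved in Sections \ref{S4}--\ref{S6}. The theorem follows from it by a quantitative form of the translation argument of Amrein and Berthier \cite{AB}.

\textit{Proof of Theorem \ref{T}.} The seminorm $q=Q_a^{1/2}$ is invariant under translations. By (\ref{R1}) and the inequality $\|g\|_p^2\leq|S(g)|^{2/p-1}\|g\|^2$, we have $q(g)\leq B\|g\|$ for $|S(g)|\leq V$, where $B=CV^{1/2}\geq1$. This is the upper bound. For the same reason there is an absolute $v_0>0$ such that $q(g)\geq\|g\|/2$ if $|S(g)|\leq v_0$.

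Let $|S'|\leq2V$, and let $\mathcal{L}\subset L_2(S')$ be a subspace on which $q(g)\leq\|g\|/2$. Take $N\leq(CV)^C$ so large that the right side of (\ref{RN}) is at most $\|g\|^2/4$ on $L_2(S')$. Then $|\langle k_N*g,g\rangle|\geq\|g\|^2/2$ on $\mathcal{L}$. Summing the squares over an orthonormal basis of $\mathcal{L}$ we get
\begin{equation}
\dim\mathcal{L}\leq4\iint_{S'\times S'}|k_N(x-y)|^2\dd x\dd y\leq CV^2\log^22V. \label{dim}
\end{equation}
Let $J$ be the least integer that exceeds $1$, $V/v_0$ and the right side of (\ref{dim}). Put $v=V/J$. Let $d_j$ be the largest number in $[0,1/2]$ such that $q(g)\geq d_j\|g\|$ whenever $|S(g)|\leq jv$. Then $d_1=1/2$. We claim that
\begin{equation}
d_{j+1}\geq\frac{t^J}{4\sqrt J},\qquad t=\frac{d_j}{4B},\qquad 1\leq j<J. \label{rec}
\end{equation}
By induction we may assume $t>0$. Let $\|g\|=1$, $S=S(g)$ and $jv<|S|\leq(j+1)v$. If $\|g1_Z\|\leq t$ for some set $Z\subset S$ of area $v$, then
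\begin{equation*}
q(g)\geq q(g-g1_Z)-q(g1_Z)\geq d_j(1-t)-Bt\geq d_j/2,
\end{equation*}
which is enough. Suppose that there is no such set. Choose $h_1=0,h_2,\dots,h_J$ successively so that
\begin{equation*}
\Big|(S+h_i)\setminus\bigcup_{m<i}(S+h_m)\Big|=v,\qquad i=2,\dots,J.
\end{equation*}
This is possible because the left side is continuous in $h_i$, vanishes at $0$ and tends to $|S|>v$ at infinity. The functions $g_i=g(\cdot-h_i)$ vanish outside a common set of area at most $2V$. Each of them is at distance at least $t$ from the span of the preceding ones. Their Gram matrix thus has determinant at least $t^{2J}$ and trace $J$. The product of its $J-1$ largest eigenvalues is at most $(J/(J-1))^{J-1}<4$, so the smallest one is at least $t^{2J}/4$. By (\ref{dim}) there is a combination $G=\sum c_ig_i$ with $\sum|c_i|^2=1$ and $q(G)>\|G\|/2\geq t^J/4$. Since $q(G)\leq\sqrt J\,q(g)$, we obtain (\ref{rec}).

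By (\ref{rec}), $\log(1/d_{j+1})\leq J(\log(1/d_j)+\log16B)$. Therefore
\begin{equation*}
\log(1/d_J)\leq J^{J+1}\log16B\leq\exp(CV^3).\quad\square
\end{equation*}

\textbf{Remark.} The double exponential in (\ref{main}) is not claimed to be sharp, but the best lower constant is at most $C\exp(-V)$. Indeed, let $\hat g=\sin(\pi(|\eta|^2-a))\exp(-\pi|\eta|^2)$. Then $Q_a(g)=0$ and $|g(x)|\leq\exp(-\pi|x|^2/2)$. If $\Omega$ is the central disc of area $V$, then $Q_a(g1_\Omega)=Q_a(g-g1_\Omega)\leq C\exp(-V)$ by (\ref{R1}).

\section{Summation over the rings}\label{S4}

\textbf{Definition.} Two measurable sets form an \textit{$R$-pair} if they lie in open discs of radius $R$ whose centres are at a distance between $4R$ and $100R$.

For integers $1\leq N\leq m<2N$ and a real $a$, put
\begin{equation*}
\kappa_m(s)=\frac1N\sum_{n=N}^m\e\left(na+\frac{s}{4n}\right).
\end{equation*}
We have $|\kappa_m|\leq1$. For $a=1$ the function $\kappa_{2N-1}$ is periodic and attains the value $1$, so there is no pointwise gain for large $s$. There is a gain on average.

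\begin{lemma}
\label{E}There exists $0<\varepsilon\leq1/2$ such that for any $R\geq N/20$ and any $R$-pair $X,Y$ with $N^{-1}\leq|X||Y|\leq N^3$,
\begin{equation*}
\iint_{X\times Y}\left|\kappa_m\left(|x-y|^2\right)\right|\dd x\dd y\leq CN^{-\varepsilon}|X||Y|.
\end{equation*}
\end{lemma}

We prove this in Section \ref{S5}.

\textit{Proof of Lemma \ref{R}.} Fix a smooth radial function $0\leq\chi_0\leq1$ which equals $1$ for $|\eta|\leq1$ and $0$ for $|\eta|\geq2$. Put $\beta(\eta)=\chi_0(\eta)-\chi_0(2\eta)$ and
\begin{equation*}
\chi(\eta)=1-\chi_0(4\eta)=\sum_\rho\beta(\eta/\rho),\qquad\rho=1/2,1,2,4,\dots
\end{equation*}
Then $\chi=1$ on all rings and $\chi=0$ near the origin. Let $g$ be a Schwartz function. The function $\sigma\mapsto\frac12\int(\chi|\hat g|^2)(\sqrt\sigma\theta)\dd\theta$, extended by zero to $\sigma\leq0$, is also of Schwartz class. The Poisson formula gives
\begin{equation}
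Q_a(g)=\sum_{n\in\mathbb{Z}}\int\chi(\eta)\,\e\left(na-n|\eta|^2\right)|\hat g(\eta)|^2\dd\eta. \label{poi}
\end{equation}
The terms with $|n|<N$ add up to $\|g\|^2+\langle k_N*g,g\rangle$, where
\begin{equation*}
\hat k_N=\chi-1+\chi\sum_{0<|n|<N}\e\left(na-n|\eta|^2\right).
\end{equation*}
Since $\chi$ is the Fourier transform of a finite measure, (\ref{ker}) shows that $k_N$ is continuous and $|k_N|\leq C\log2N$.

To treat the other terms, let $B_{N,\rho}$ be the operator with multiplier
\begin{equation*}
\beta(\eta/\rho)\sum_{N\leq n<2N}\e\left(na-n|\eta|^2\right).
\end{equation*}
Let $u_\rho$ be the inverse Fourier transform of $\beta(\eta/\rho)$. By (\ref{ker}),
\begin{align*}
U^nu_\rho(x)&=\frac{\e(|x|^2/4n)}{2in}\int u_\rho(y)\,\e\left(\frac{|y|^2}{4n}\right)\e\left(-\frac{x\cdot y}{2n}\right)\dd y\\
&=\frac{\e(|x|^2/4n)}{2in}\left(\beta\left(\frac{x}{2n\rho}\right)+O\left(\frac1{n\rho^2}\right)\right)
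\end{align*}
uniformly in $x$, because $\int|y|^2|u_\rho(y)|\dd y=C\rho^{-2}$. For $N\leq n<2N$ the numbers $(N/n)\beta(x/(2n\rho))$ are bounded, their consecutive differences are $O(1/N)$, and they vanish unless $N\rho\leq|x|\leq8N\rho$. Summation by parts bounds the convolution kernel of $B_{N,\rho}$ by
\begin{equation}
\frac CN+C\,1_{[N\rho,8N\rho]}(|x|)\Big(\left|\kappa_{2N-1}(|x|^2)\right|+\frac1N\sum_{N\leq m<2N}\left|\kappa_m(|x|^2)\right|\Big). \label{abel}
\end{equation}

Let $X,Y$ be arbitrary sets of finite area, $|g_1|\leq1_X$, $|g_2|\leq1_Y$ and $P=|X||Y|$. We show that for $0<\vartheta\leq\varepsilon/4$,
\begin{equation}
|\langle B_{N,\rho}g_1,g_2\rangle|\leq CN^{-\vartheta}P^{1-\vartheta}. \label{rw}
\end{equation}
For $P\geq N^3$ this follows from the bound $CNP^{1/2}$ given by the Plancherel theorem, since $\vartheta\leq1/8$. Let $P\leq N^3$. The first term of (\ref{abel}) contributes $CP/N\leq CN^{3\vartheta-1}P^{1-\vartheta}$. For the second, tile the plane by squares of side $R=N\rho/10$. Let $X_i$ and $Y_j$ be the parts of $X$ and $Y$ in these squares, and put $P_{ij}=|X_i||Y_j|$. Only squares whose centres are at a distance between $8R$ and $82R$ interact; we then write $i\sim j$. Such a pair contributes at most $CN^{-\vartheta}P_{ij}^{1-\vartheta}$. This follows from Lemma \ref{E} if $P_{ij}\geq1/N$, and from $|\kappa_m|\leq1$ otherwise. Each square has a bounded number of partners, so the Cauchy inequality gives
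\begin{equation*}
\sum_{i\sim j}P_{ij}^{1-\vartheta}\leq P^{1/2-\vartheta}\sum_{i\sim j}|X_i|^{1/2}|Y_j|^{1/2}\leq CP^{1-\vartheta}.
\end{equation*}
This proves (\ref{rw}).

Inequality (\ref{rw}) means that $B_{N,\rho}$ has restricted weak type $(p,p')$, where $1/p=1-\vartheta$ and $1/p'=\vartheta$. We apply the Marcinkiewicz theorem \cite[Ch. V]{SW} between $\vartheta=\varepsilon/8$ and $\vartheta=\varepsilon/4$. Since $p\leq p'$, it gives
\begin{equation*}
\|B_{N,\rho}\|_{L_p\to L_{p'}}\leq CN^{-\varepsilon_0},\qquad1/p=1-\varepsilon/6,\quad\varepsilon_0=\varepsilon/8.
\end{equation*}
Let $\hat g_\rho(\eta)=\tilde\beta(\eta/\rho)\hat g(\eta)$, where $\tilde\beta$ is smooth, is supported in an annulus and equals $1$ on the support of $\beta$. The Littlewood--Paley inequality gives $\sum\|g_\rho\|_p^2\leq C\|g\|_p^2$, since $1<p<2$. Hence
\begin{equation*}
\sum_\rho|\langle B_{N,\rho}g,g\rangle|=\sum_\rho|\langle B_{N,\rho}g_\rho,g_\rho\rangle|\leq CN^{-\varepsilon_0}\|g\|_p^2.
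\end{equation*}
This bounds the part of (\ref{poi}) with $N\leq n<2N$. The terms with negative $n$ are the complex conjugates of those with positive $n$. Summation over $N,2N,4N,\dots$ yields (\ref{RN}). The function $k_1$ is of Schwartz class, so (\ref{R1}) follows from the case $N=1$.

Finally, approximate $g\in L_1\cap L_2$ by Schwartz functions in both norms. Their Fourier transforms converge uniformly, and by (\ref{R1}) they form a Cauchy sequence in $L_2$ of the rings. Thus both estimates pass to the limit. $\square$

\textbf{Remark.} For $a=1$, formula (\ref{ker}) and Dirichlet's theorem on Fourier series show that $k_N$ tends locally uniformly to
\begin{equation*}
-\frac\pi2+\sum_{n=1}^\infty\frac1n\sin\frac{\pi|x|^2}{2n}.
\end{equation*}
Hardy and Littlewood \cite{HL} proved that this sum is unbounded. By polarization, (\ref{R1}) is then false with $p=1$.

\section{Exponential sums}\label{S5}

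\begin{lemma}
\label{V}For any $r\geq2$ there are $C_r,c_r>0$ such that $|\kappa_m(s)|\leq C_rN^{-c_r}$ for $N^{3/2}\leq|s|\leq N^r$ and all real $a$.
\end{lemma}

\textit{Proof.} We use van der Corput's estimate \cite[Theorems 5.9, 5.11, 5.13]{Ti}. Let $j\geq2$ and $J=2^{j-1}$. If $F$ is real and smooth and $|F^{(j)}|$ is comparable to $\lambda$ on an interval of length at most $N$, then the sum of $\e(F(n))$ over this interval is
\begin{equation*}
O\left(1+N\lambda^{1/(2J-2)}+N^{1-2/J}\lambda^{-1/(2J-2)}\right).
\end{equation*}
Take $F(n)=na+s/(4n)$, and choose $2\leq j\leq r+1$ so that $\lambda=|s|N^{-j-1}$ lies between $N^{-3/2}$ and $N^{-1/2}$. The sum is then $O(N^{1-1/(4J)})$, with a constant depending on $r$. $\square$

Larger values of $s$ are handled by the next statement, which is proved in Section \ref{S6}.

\begin{lemma}
\label{K}There is an absolute constant $A\geq3$ with the following property. Let $K\geq8$, $M=K^A$ and $R\geq M^6$. Let $\nu$ be a finitely supported probability measure on $[-1,1]$ such that
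\begin{equation}
\nu(I)\leq K/M\quad\text{for every interval }I\text{ of length }1/M. \label{nu}
\end{equation}
Let $w(s)=\int c(\alpha)\e(\alpha s)\dd\nu(\alpha)$ be a real function, where $|c|\leq1$. Then there is no $R$-pair $X,Y$ such that $X$ is open, $|X|\leq K$, $|X||Y|\geq1/K$ and
\begin{equation}
\int_Yw\left(|x-y|^2\right)\dd y\geq\frac{|Y|}{K}\quad\text{for all }x\in X. \label{hyp}
\end{equation}
\end{lemma}

\textit{Proof of Lemma \ref{E}.} We may assume that $N$ is large and $|X|\leq|Y|$, so that $|X|\leq N^{3/2}$. Put $K=N^3$ and $M=K^A$. If $R<M^6$, then $N^{3/2}\leq|x-y|^2\leq N^{36A+1}$ on $X\times Y$, and Lemma \ref{V} gives the result.

Let $R\geq M^6$. Fix an integer $q$ with $2qc_{3A}>3A$. Let $\nu$ be the distribution of
\begin{equation*}
\sum_{j=1}^q\left(\frac1{4n_j}-\frac1{4n_j'}\right),
\end{equation*}
where all $n_j,n_j'$ are independent and uniform in $\{N,\dots,2N-1\}$. For large $N$ it is supported in $[-1,1]$. Its Fourier transform is $|\kappa^0|^{2q}$, where $\kappa^0$ is the function $\kappa_{2N-1}$ with $a=0$. Majorizing the indicator of an interval $I$ of length $1/M$ by a multiple of the Fej\'er kernel and using Lemma \ref{V}, we get
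\begin{equation*}
\nu(I)\leq\frac CM\int_{-M}^M|\kappa^0(s)|^{2q}\dd s\leq\frac CM\left(N^{3/2}+M\left(C_{3A}N^{-c_{3A}}\right)^{2q}\right)\leq\frac KM
\end{equation*}
for large $N$. Expansion of the product shows that $w=|\kappa_m|^{2q}$ has the form required in Lemma \ref{K}.

Suppose that the mean of $|\kappa_m(|x-y|^2)|$ over $X\times Y$ exceeds $N^{-1/(2q)}$. By the H\"older inequality the mean of $w(|x-y|^2)$ exceeds $1/N$. Consider the points $x$ of the disc containing $X$ at which the integral in (\ref{hyp}) exceeds $|Y|/(2N)$. They form an open set, and its area is at least $|X|/(2N)$ since $w\leq1$. Take an open subset $X'$ of area exactly $|X|/(2N)$. Then $|X'|\leq K$ and $|X'||Y|\geq1/(2N^2)\geq1/K$, so the pair $X',Y$ contradicts Lemma \ref{K}. $\square$

\section{Squared distances between two sets}\label{S6}

We need the Balog--Szemer\'edi--Gowers theorem in the following form.

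\begin{lemma}
\label{BSG}\cite[Theorems 5.2 and 4.6]{Ta} Let $X\subset\mathbb{R}^2$ be a nonempty bounded open set with $\|1_X*1_{-X}\|^2\geq|X|^3/L$, where $L\geq2$. Then there are a point $x_0$ and a bounded open set $H_0=-H_0$ such that $H_0+H_0$ is covered by at most $L^C$ translates of $H_0$, $|H_0|\leq L^C|X|$ and $|X\cap(x_0+H_0)|\geq L^{-C}|X|$.
\end{lemma}

We show that a large part of $X$ is almost closed under addition and under many dilations. This forces it into a thin strip or a small disc, where oscillation rules out (\ref{hyp}). Playing sums against dilations is the idea of the discretized ring theorem \cite{Bo}; iterated sums of dilates were used in \cite{KL}. Below, $\tau H$ always means the dilate $\{\tau u:u\in H\}$.

\textit{Proof of Lemma \ref{K}.} Suppose that such a pair exists. We write $u\preceq v$, or $v\succeq u$, if $u\leq K^Cv$. In this proof the constants $C$ do not depend on $A$, and $A$ is taken large compared with all of them.

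\textbf{Step 1. The large spectrum of $Y$.}
By (\ref{nu}), $\nu(I)\leq2K|I|$ for every interval of length $|I|\geq1/M$. Thus $[-K^{-3},K^{-3}]$ has measure at most $1/(2K)$. We discard this part of $\nu$, so from now on $\nu$ has mass at most 1 and $K^{-3}\leq|\alpha|\leq1$ on its support. For a measurable set $Z\subset X$, put
\begin{equation*}
G_\alpha(y)=\int_Z\e\left(\alpha|x-y|^2\right)\dd x .
\end{equation*}
Integration of (\ref{hyp}) over $Z$ and the Cauchy inequality give
\begin{equation}
\int_Y\left|\int c(\alpha)G_\alpha(y)\dd\nu(\alpha)\right|^2\dd y\geq\frac{|Z|^2|Y|}{4K^2}. \label{low}
\end{equation}
The left side is at most
\begin{equation*}
\int\!\!\int_Y|G_\alpha|^2\dd y\dd\nu\leq\int\!\!\iint_{Z\times Z}\left|\hat1_Y(2\alpha(x-x'))\right|\dd x\dd x'\dd\nu .
\end{equation*}
Set $\Sigma=\{\xi:|\hat1_Y(2\xi)|\geq|Y|/(8K^2)\}$. Since $|\hat1_Y|\leq|Y|$, we obtain
\begin{equation}
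\int\!\!\iint_{Z\times Z}1_\Sigma(\alpha(x-x'))\dd x\dd x'\dd\nu(\alpha)\geq\frac{|Z|^2}{8K^2}. \label{spec}
\end{equation}
The function $|\hat1_Y(2\xi)|$ has Lipschitz constant at most $4\pi R|Y|$. It is therefore at least $|Y|/(16K^2)$ in the $\delta$-neighbourhood of $\Sigma$, where $\delta=(64\pi K^2R)^{-1}$. By the Plancherel theorem the area of this neighbourhood is $\preceq1/|Y|\preceq|X|$. Taking a maximal $2\delta$-separated subset of $\Sigma$, we see that
\begin{equation}
|\Sigma|\preceq|X|,\quad\text{and }\Sigma\text{ is covered by }\preceq R^2|X|\text{ discs of radius }1/R. \label{cov}
\end{equation}

\textbf{Step 2. Sums.}
By (\ref{spec}) with $Z=X$, there is $\alpha$ such that the integral of $1_X*1_{-X}$ over $\alpha^{-1}\Sigma$ is $\succeq|X|^2$. By (\ref{cov}) and the Cauchy inequality, $\|1_X*1_{-X}\|^2\succeq|X|^3$. Apply Lemma \ref{BSG} and put $X_1=X\cap(x_0+H_0)$ and $H=H_0+H_0$. Then $|X_1|\succeq|X|$, $|H|\preceq|X|$, $X_1-X_1\subset H=-H$, and $H+H$ is covered by $\preceq1$ translates of $H$.

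Now use (\ref{spec}) with $Z=X_1$, and fix $x'\in X_1$ for which the integral over $x$ and $\alpha$ is at least $|X_1|/(8K^2)$. A common translation of $X$ and $Y$ does not change $\Sigma$, so we may assume $x'=0$. Then $X_1\subset H$, $|u|\leq2R$ for $u\in X_1$, and
\begin{equation}
\int|\alpha X_1\cap\Sigma|\dd\nu(\alpha)\succeq|X|. \label{hit}
\end{equation}
By (\ref{cov}), some set $\alpha X_1$ has area $\succeq R^{-2}$ in some disc of radius $1/R$. Hence there is a disc $\Omega$ of radius $r=K^3/R$ such that
\begin{equation}
|H\cap\Omega|\succeq r^2. \label{dense}
\end{equation}

\textbf{Step 3. Dilations.}
Apply the Cauchy inequality on $\Sigma$ to the function $\int1_{\alpha X_1}\dd\nu(\alpha)$. By (\ref{cov}) and (\ref{hit}) we get $\iint|\alpha X_1\cap\alpha'X_1|\dd\nu(\alpha)\dd\nu(\alpha')\succeq|X|$. Fix a suitable $\alpha'$ and let $\sigma$ be the image of $\nu$ under $\alpha\mapsto\tau=\alpha/\alpha'$. Then
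\begin{equation}
\int|\{u\in X_1:\tau u\in X_1\}|\dd\sigma(\tau)\geq2\lambda|X|\quad\text{for some }\lambda\succeq1. \label{dil}
\end{equation}
We have $K^{-3}\leq|\tau|\leq K^3$ on the support of $\sigma$, and only points of this support are considered below. The measure $\sigma$ satisfies (\ref{nu}) since $|\alpha'|\leq1$. Taking a maximal separated subset we obtain the following property.

($*$) If $\sigma(E)\succeq1$ and $1/M\leq\Delta\preceq1/M$, then $E$ contains a $\Delta$-separated set of $\succeq M$ points.

Let $E$ be the set of $\tau$ for which the integrand in (\ref{dil}) is at least $\lambda|X|$. Then $\sigma(E)\geq\lambda$. For $\tau\in E$, the set $H'=H\cap\tau H$ has area $\succeq|X|$. Take a maximal family of disjoint sets $z+H'$ with $z\in\tau H$. They lie in $\tau(H+H)$, so their number is $\preceq1$. By maximality the sets $z+H'-H'\subset z+H+H$ cover $\tau H$ (this is Ruzsa's covering argument). Thus $\tau H$ is covered by $\preceq1$ translates of $H$.

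By ($*$) with $\Delta=1/M$ and the pigeonhole principle, there are $\tau,\tau'\in E$ such that $\gamma=\tau-\tau'$ satisfies $1/M\leq\gamma\preceq1/M$. Since $A$ is large, $\gamma\leq M^{-1/2}$. The set $H+\gamma H\subset H+\tau H+\tau'H$ is covered by $L\preceq1$ translates of $H$. Put
\begin{equation*}
H_k=H+\gamma H+\dots+\gamma^{k-1}H,\qquad k\geq1.
\end{equation*}
Since $H_{k+1}=H+\gamma H_k$, induction shows that $H_k$ is covered by $L^{k-1}$ translates of $H$. As $|X|\leq K$, we get
\begin{equation}
|H_k+H_k+H|\leq L^{2k}|H+H+H|\leq K^{Ck}. \label{up}
\end{equation}
Fix $k$ by the condition $\gamma^k\leq R^{-2}<\gamma^{k-1}$. Then $K^{A(k-1)/2}<R^2$, and so
\begin{equation}
K^k\leq R^{5/A}. \label{kk}
\end{equation}

\textbf{Step 4. A strip or a disc.}
Let $X_2$ be the set of $u\in X_1$ such that $\sigma\{\tau:\tau u\in X_1\}\geq\lambda$. By (\ref{dil}), $|X_2|\geq\lambda|X|$. We claim that
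\begin{equation}
|\det(u,v)|\leq R^{1/5}\quad\text{for all }u,v\in X_2. \label{det}
\end{equation}
For $u\in X_2$, property ($*$) provides an $8K^3\gamma$-separated set $D_u$ of at least $K^{-C}/\gamma$ numbers $\tau$ with $\tau u\in H$. Let $F_u$ be the set of sums $\sum_{j=0}^{k-1}\tau_j\gamma^j$ with digits $\tau_j\in D_u$. Two sums whose digits first differ at the place $j$ differ by at least
\begin{equation*}
8K^3\gamma^{j+1}-\frac{2K^3\gamma^{j+1}}{1-\gamma}\geq\gamma^k.
\end{equation*}
Hence $F_u$ is $\gamma^k$-separated and has at least $K^{-Ck}\gamma^{-k}$ points. Also $su\in H_k$ for all $s\in F_u$.

Let $W=|\det(u,v)|>0$ and $\Gamma=\{su+tv:s\in F_u,\ t\in F_v\}\subset H_k+H_k$. The parallelograms
\begin{equation*}
z+[0,\gamma^k)u+[0,\gamma^k)v,\qquad z\in\Gamma,
\end{equation*}
are disjoint, and their total area is at least $K^{-Ck}W$. Each has diameter at most $4R\gamma^k\leq r$. Let $\Gamma'$ be a maximal $3r$-separated subset of $\Gamma$. The discs of radius $4r$ about its points cover all the parallelograms, so $\Gamma'$ has at least $K^{-Ck}Wr^{-2}$ points. The sets $z+(H\cap\Omega)$, $z\in\Gamma'$, are disjoint and lie in $H_k+H_k+H$. Comparison of (\ref{dense}) and (\ref{up}) gives $W\leq K^{Ck}$. By (\ref{kk}) this implies (\ref{det}) for large $A$.

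\textbf{Step 5. Oscillation.}
Take $Z=X_2$ in the definition of $G_\alpha$. By (\ref{ker}), $G_\alpha=\frac{i}{2\alpha}U^{1/(4\alpha)}1_Z$, so $\|G_\alpha\|^2\preceq|Z|$. We find a function $\zeta$ such that $1_Y\leq\zeta\leq1$ and
\begin{equation}
\left|\int\zeta\,G_\alpha\overline{G_{\alpha'}}\dd y\right|\preceq\frac{|Z|}{M} \label{orth}
\end{equation}
for all $\alpha,\alpha'$ in the support of $\nu$ with $|\alpha-\alpha'|\geq1/M$.

Suppose first that $|u|\geq R^{1/2}$ for some $u\in Z$. By (\ref{det}), $Z$ lies in a strip of width $2R^{-3/10}$. Take $\zeta=1$. The left side of (\ref{orth}) is $\preceq|\langle U^t1_Z,1_Z\rangle|$, where $t=1/(4\alpha)-1/(4\alpha')$ and $|t|\geq1/(4M)$. The operator $U^t$ is the tensor product of two one-dimensional operators. The one along the strip is unitary, and the one across it has a kernel of modulus $|2t|^{-1/2}$. Hence
\begin{equation*}
|\langle U^t1_Z,1_Z\rangle|\leq2R^{-3/10}(2M)^{1/2}|Z|\leq C|Z|/M .
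\end{equation*}

Otherwise $Z$ lies in the disc $|u|<R^{1/2}$. Take $\zeta(y)=\chi_0((y-y_0)/R)$, where $y_0$ is the centre of the disc containing $Y$. For $x,x'\in Z$, the phase $\alpha|x-y|^2-\alpha'|x'-y|^2$ equals $(\alpha-\alpha')|y-y_*|^2$ plus a term independent of $y$, where
\begin{equation*}
y_*=x+\frac{\alpha'(x-x')}{\alpha-\alpha'},\qquad|y_*-x|\leq2MR^{1/2}\leq\frac R2 .
\end{equation*}
By the definition of an $R$-pair, $R/2\leq|y-y_*|\leq104R$ on the support of $\zeta$. Substitute $y=y_*+Rz$ and integrate by parts twice. The integral over $y$ is then at most $CR^2(|\alpha-\alpha'|R^2)^{-2}\leq CM^2R^{-2}$ in modulus. Since $|Z|\leq\pi R$, integration over $x$ and $x'$ gives the bound $CM^2R^{-1}|Z|$. This proves (\ref{orth}) in both cases.

By (\ref{nu}), the pairs with $|\alpha-\alpha'|<1/M$ have $\nu\times\nu$ measure at most $2K/M$. For them the left side of (\ref{orth}) is $\preceq|Z|$. Therefore
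\begin{equation*}
\int\zeta\left|\int c(\alpha)G_\alpha\dd\nu(\alpha)\right|^2\dd y\preceq\frac{|Z|}{M}.
\end{equation*}
Together with (\ref{low}) this gives $|Z||Y|\preceq1/M$. But $|Z||Y|\geq\lambda|X||Y|\succeq1$. Thus $K^A\leq K^C$, which is false for large $A$. $\square$

The proofs of Lemma \ref{R} and Theorem \ref{T} are now complete.

\section{Determination of the attenuation}

Theorem \ref{T} with $a=1$ gives the same stability for an attenuation of finite area, with an arbitrary phase shift in $L_1\cap L_2$. If the whole hologram is used, a condition on one unknown determines both.

\begin{theorem}
\label{U}Let $\ff>0$, $\psi=\mu+i\varphi\in L_2(\mathbb{R}^2)$ and $T\psi=0$. If at least one of the sets $S(\mu)$, $S(\varphi)$ has finite area, then $\psi=0$.
\end{theorem}

\textit{Proof.} Let $|S(\varphi)|<\infty$. Then $\hat\varphi$ is continuous, and $\hat\mu=-\tan(\pi|\eta|^2/\ff)\hat\varphi$ almost everywhere by (\ref{ctf}). If $\hat\varphi\neq0$ at a point of a ring $|\eta|^2=\ff(l+1/2)$, then $\hat\mu$ is not square integrable near this point. Hence $Q_{1/2}(\varphi)=0$. Theorem \ref{T} gives $\varphi=0$, and then $\mu=0$. If $|S(\mu)|<\infty$, we argue in the same way with the cotangent and $Q_1$. $\square$

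\section{Invisible objects of infinite area}

\begin{theorem}
\label{I}Let $\ff>0$, and let $\omega$ be a positive nondecreasing function on $[0,\infty)$ which tends to infinity. There is a continuous function $\psi=\mu+i\varphi\in L_1\cap L_\infty$ such that $\mu\neq0$, $\varphi\neq0$, $T\psi=0$ and
\begin{equation*}
|S(\psi)\cap\{|x|\leq t\}|\leq\omega(t)\quad\text{for all }t\geq0.
\end{equation*}
\end{theorem}

The construction uses successive corrections in the manner of Menshov; compare \cite{NO}. By scaling we may take $\ff=1$. In this section $C$ may depend on $\omega(0)$. Put
\begin{equation*}
\|g\|_*=\|g\|_1+\|g\|_\infty,\qquad\Theta(g)=\sup_{t\geq0}\frac{|S(g)\cap\{|x|\leq t\}|}{\omega(t)}.
\end{equation*}
The quantity $\Theta$ is countably subadditive and does not change when $g$ is multiplied by a nonzero constant.

Fix a real smooth function $b$ supported in $(-1,1)^2$ such that $\sum_{z\in\mathbb{Z}^2}b(x-z)^2=1$. An \textit{atom} with centre $z\in\mathbb{R}^2$ and frequency $\xi\in\mathbb{R}^2$ is a function $u=\lambda b(x-z)\e(\xi\cdot x)$ with $|\lambda|=1$. The \textit{weight} of a series of atoms $\sum c_iu_i$, $c_i>0$, is the number $\sum c_i^{1/2}$. A series of weight $s$ converges in the norm $\|\cdot\|_*$, and its sum has norm at most $Cs^2$. Every Schwartz function $g$ is the sum of a series of finite weight. To see this, expand $g\,b(\cdot-z)$ in a Fourier series on $z+[-1,1]^2$, multiply by $b(\cdot-z)$ and sum over $z\in\mathbb{Z}^2$.

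\begin{lemma}
\label{A}For any atom $u$ and any $0<\delta\leq1$, there are $g\in C_0^\infty$ and a series $h$ of weight at most $1/2$ such that
\begin{equation*}
Tu=Tg+Th,\qquad\|g\|_*\leq C/\delta,\qquad\Theta(g)\leq C\delta.
\end{equation*}
\end{lemma}

\textit{Proof.} The twin image $\mathcal{J}g=U^{-1}\bar g$ satisfies $\mathcal{D}\mathcal{J}g=\overline{\mathcal{D}g}$, so $T\mathcal{J}g=Tg$. If $u$ has centre $z$ and frequency $\xi$, a computation with Fourier transforms gives
\begin{equation}
\mathcal{J}u(x)=\lambda'(\mathcal{J}b)(x-z-2\xi)\,\e(-\xi\cdot x),\qquad|\lambda'|=1. \label{gal}
\end{equation}
Write the Schwartz function $\mathcal{J}b$ as a series of finite weight, with coefficients $d_i$ and centres $z_i$.

Fix $\Pi_0\in C_0^\infty(0,1)$ with integral $1$ and put
\begin{equation*}
\Pi(s)=\frac1\delta\sum_{n\in\mathbb{Z}}\Pi_0\left(\frac{s-n}{\delta}\right)=\sum_{k\in\mathbb{Z}}\gamma_k\e(ks),\qquad\gamma_k=\hat\Pi_0(\delta k).
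\end{equation*}
Then $\gamma_0=1$, $\sum|\gamma_k|\leq C/\delta$ and $\sum|\gamma_k|^{1/2}<\infty$. For $\rho\geq1$ we have
\begin{equation*}
u=u\,\Pi(\rho x_1)-\sum_{k\neq0}\gamma_k\,u\,\e(k\rho x_1).
\end{equation*}
Replace each term of the last sum by its twin image. By (\ref{gal}),
\begin{equation*}
Tu=T\Big(u\,\Pi(\rho x_1)+\sum_{k\neq0}\sum_i|\gamma_k|d_i\,u_{k,i}\Big),
\end{equation*}
where $u_{k,i}$ is an atom with centre $z+2\xi+z_i+(2k\rho,0)$. The double series has finite weight, and its coefficients do not depend on $\rho$. Choose a finite number $m$ of its terms, independently of $\rho$, so that the remaining series $h$ has weight at most $1/2$. Let $g$ be the sum of these $m$ terms and $u\,\Pi(\rho x_1)$. Then $\|g\|_*\leq C/\delta$. The function $u\,\Pi(\rho x_1)$ vanishes outside a set of area $C\delta$. For large $\rho$ the $m$ chosen atoms vanish in the disc $|x|\leq\rho$. Hence $\Theta(g)\leq C\delta+4m/\omega(\rho)$, and it remains to take $\rho$ large. $\square$

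\textit{Proof of Theorem \ref{I}.} Let $h_0=\sum c_iu_i$ have weight $s\leq1$. Apply Lemma \ref{A} to each $u_i$ with $\delta=c_i^{1/2}$, multiply by $c_i$ and sum. We get $Th_0=Tg_1+Th_1$, where $g_1$ is continuous, $\|g_1\|_*\leq Cs$, $\Theta(g_1)\leq Cs$, and $h_1$ has weight at most $s/2$. Repeat this with $h_1$, and so on. The series $g=\sum g_j$ converges in the norm $\|\cdot\|_*$, and
\begin{equation*}
Tg=Th_0,\qquad\Theta(g)\leq2Cs.
\end{equation*}
Now start from a nonzero function $h_0\in C_0^\infty$ whose support is so small that $\Theta(h_0)\leq1/2$. Multiplying it by a small constant, we arrange that $s\leq1$ and $2Cs<\Theta(h_0)$. Then $g\neq h_0$. The function $\psi=h_0-g$ is nonzero, $T\psi=0$ and $\Theta(\psi)\leq1$. By (\ref{ctf}), if one of $\mu,\varphi$ vanished identically, then so would the other. $\square$

\begin{conclusion}
In Theorems \ref{T} and \ref{U}, finite area cannot be replaced by any unbounded rate of growth of the area. Uniqueness then fails even if both unknowns obey the restriction and the whole linearized hologram is known.
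\end{conclusion}

\section{Rings with separated radii}

The formulas of \cite{P} use only the rings whose radii are zeros of a sine-type function. These radii are separated, that is, the gaps between them are bounded from below.

\begin{theorem}
\label{Sep}Let $\Lambda\subset(0,\infty)$ be separated, and let $\ell$ be the arc length on the union of the circles $|\eta|=\lambda$, $\lambda\in\Lambda$. For any $\delta>0$ there is a real function $\varphi\in C_0^\infty(\mathbb{R}^2)$ such that
\begin{equation*}
\|\varphi\|=1,\qquad|S(\varphi)|\leq\delta,\qquad\int|\hat\varphi|^2\dd\ell\leq\delta.
\end{equation*}
\end{theorem}

A related obstruction to universal sampling on the line is due to Olevskii and Ulanovskii \cite{OU}.

\textit{Proof.} Take a smooth function $b$ with $\|b\|=1$, supported in a disc of diameter less than $1$ and area at most $\delta/2$. For $\rho>0$ and an integer $n\geq1$, put
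\begin{equation*}
b_\rho=b\,\e(\rho x_1),\qquad g(x)=b_\rho(x)-b_\rho(x_1-n,x_2).
\end{equation*}
Then $\|g\|^2=2$, $|S(g)|\leq\delta$ and $\hat g(\eta)=\hat b_\rho(\eta)(1-\e(-n\eta_1))$.

Since $\Lambda$ is separated, the measure $\ell$ is uniformly bounded on unit discs. Hence $\int|\hat b_\rho|^2\dd\ell\leq B$ with $B$ independent of $\rho$. Moreover, there is $L$ independent of $\rho$ such that the exterior of the disc $\Omega$ with centre $(\rho,0)$ and radius $L$ contributes at most $\delta/4$ to this integral. The number of circles that meet $\Omega$ is at most some $j$, also independent of $\rho$.

Given an integer $q\geq2$, Dirichlet's approximation theorem provides $1\leq n\leq q^j$ such that $n\lambda$ is within $1/q$ of an integer for the radius $\lambda$ of each of these circles. If $\rho\geq2L$, then $0\leq|\eta|-\eta_1\leq L^2/\rho$ in $\Omega$. Consequently,
\begin{equation*}
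\int|\hat g|^2\dd\ell\leq\delta+4\pi^2B\left(\frac1q+\frac{q^jL^2}{\rho}\right)^2.
\end{equation*}
Taking first $q$ and then $\rho$ large, we make this at most $\delta\|g\|^2$. The measure $\ell$ is even, so both sides of the last inequality split into the contributions of $\operatorname{Re}g$ and $\operatorname{Im}g$. One of these two functions, after normalization, is the required $\varphi$. $\square$

\begin{conclusion}
For no sine-type generating function do its rings admit a stability constant that depends only on the area of the object and the Fresnel number, however small the area is. By Theorem \ref{T}, the full family of zero rings admits such a constant for every finite area.
\end{conclusion}

\begin{thebibliography}{99}

\bibitem{AB} W. O. Amrein and A. M. Berthier, \textit{On support properties of $L^p$-functions and their Fourier transforms,} J. Funct. Anal. \textbf{24} (1977), 258--267.

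\bibitem{Be} M. Benedicks, \textit{On Fourier transforms of functions supported on sets of finite Lebesgue measure,} J. Math. Anal. Appl. \textbf{106} (1985), 180--183.

\bibitem{Bo} J. Bourgain, \textit{On the Erd\H{o}s--Volkmann and Katz--Tao ring conjectures,} Geom. Funct. Anal. \textbf{13} (2003), 334--365.

\bibitem{HL} G. H. Hardy and J. E. Littlewood, \textit{Notes on the theory of series (XX): On Lambert series,} Proc. London Math. Soc. (2) \textbf{41} (1936), 257--270.

\bibitem{J} P. Jaming, \textit{Nazarov's uncertainty principles in higher dimension,} J. Approx. Theory \textbf{149} (2007), 30--41.

\bibitem{KW} M. N. Kolountzakis and T. Wolff, \textit{On the Steinhaus tiling problem,} Mathematika \textbf{46} (1999), 253--280.

\bibitem{KL} S. Konyagin and I. \L aba, \textit{Distance sets of well-distributed planar sets for polygonal norms,} Israel J. Math. \textbf{152} (2006), 157--179.

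\bibitem{Ko} O. Kovrizhkin, \textit{Estimates of functions with vanishing periodizations,} arXiv:math/0212060.

\bibitem{Mar} S. Maretzke, \textit{A uniqueness result for propagation-based phase contrast imaging from a single measurement,} Inverse Probl. \textbf{31} (2015), 065003.

\bibitem{MH} S. Maretzke and T. Hohage, \textit{Stability estimates for linearized near-field phase retrieval in X-ray phase contrast imaging,} SIAM J. Appl. Math. \textbf{77} (2017), 384--408.

\bibitem{NO} F. Nazarov and A. Olevskii, \textit{A function with support of finite measure and ``small'' spectrum,} in: 50 Years with Hardy Spaces, Birkh\"auser, 2018.

\bibitem{OU} A. Olevskii and A. Ulanovskii, \textit{Universal sampling and interpolation of band-limited signals,} Geom. Funct. Anal. \textbf{18} (2008), 1029--1052.

\bibitem{P} V. Palamodov, \textit{A fast method of reconstruction for X-ray phase contrast imaging with arbitrary Fresnel number,} arXiv:1803.08938.

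\bibitem{RUZ} A. Rashkovskii, A. Ulanovskii and I. Zlotnikov, \textit{On 2-dimensional mobile sampling,} arXiv:2005.11193.

\bibitem{SW} E. M. Stein and G. Weiss, \textit{Introduction to Fourier Analysis on Euclidean Spaces,} Princeton University Press, 1971.

\bibitem{Ta} T. Tao, \textit{Product set estimates for non-commutative groups,} Combinatorica \textbf{28} (2008), 547--594; arXiv:math/0601431.

\bibitem{Ti} E. C. Titchmarsh, \textit{The Theory of the Riemann Zeta-Function,} 2nd ed., Oxford University Press, 1986.

\end{thebibliography}
\end{document}
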